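# Long Solution Paths from Few Observations in Weighted Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

**Summary.** Weighted fusion adds to the lasso a quadratic penalty built from the sample correlations, and it is computed by following a piecewise linear solution path. We show that with $p$ predictors and only $n=4$ observations this path can have $2^{\sqrt{p/2}-4}$ segments, whatever positive values are fixed for the weight exponent $\gamma$ and the fusion parameter. The elastic net has at most $(2p+1)^3$ segments on such data. Our predictors are positively correlated, and for such predictors four observations are necessary: with three, there are at most $2p^2+1$ segments. For $4\le n\le p$ we obtain $2^{\Omega(\sqrt{np})}$ segments. If $\gamma$ may depend on $p$, five observations give $2^{\Omega(p)}$, which matches the upper bound $3^p$ up to the constant in the exponent. The examples are worst cases, with correlations extremely close to one.

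**Keywords:** Correlated variables; Elastic net; LARS; $p\gg n$ problem; Path complexity; Weighted fusion

## 1 Introduction

We study the cost of variable selection in the linear model $\mathbf y=\mathbf X\beta^*+\epsilon$, with $n$ observations and predictors $\mathbf x_1,\dots,\mathbf x_p$. Throughout, a *data set* has a centered response and centered predictors of unit length, whose correlations $\rho_{ij}=\mathbf x_i^T\mathbf x_j$ satisfy $|\rho_{ij}|<1$ for $i\ne j$.

For correlated predictors, Daye and Jeng (2007) introduced the weighted fusion estimator

$$\hat\beta(\lambda_1,\lambda_2)=\arg\min_\beta\Big\{\|\mathbf y-\mathbf X\beta\|^2+\lambda_1\|\beta\|_1+\frac{\lambda_2}{p}\sum_{i<j}w_{ij}(\beta_i-s_{ij}\beta_j)^2\Big\},\tag{1}$$

where $s_{ij}=\operatorname{sgn}(\rho_{ij})$, $w_{ij}=w(|\rho_{ij}|)$, and

$$w(\rho)=\frac{\rho^\gamma}{1-\rho},\qquad\gamma>0.\tag{2}$$

The pole at $\rho=1$ draws together the coefficients of nearly identical predictors. The method is an alternative to the elastic net (Zou and Hastie, 2005), particularly when $p\gg n$. Both methods can be rewritten as a lasso on augmented data, so their paths in $\lambda_1$ can be followed by the lasso version of LARS (Efron et al., 2004), at one step per segment. Daye and Jeng base their account of efficiency on a linear number of steps.

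It is now known that paths can be much longer. Gärtner et al. (2012) constructed exponential paths for the support vector machine. Mairal and Yu (2012), whose work is closest to ours, showed that the longest lasso path has $(3^p+1)/2$ segments, and Sharma (2026) gave a version of their example with polynomial bit length. In the other direction, Li and Singer (2018) proved a polynomial bound for randomly perturbed designs with $n\ge p$. Bento et al. (2018) found that the worst case of the weighted one-dimensional fused lasso is quadratic.

The example of Mairal and Yu has $n=p$. No such example exists with $n$ bounded, because the elastic net, and the lasso when its solution is unique, have at most $(2p+1)^{n-1}$ segments. One might expect the same of weighted fusion. Its $p(p-1)/2$ weights are all determined by $p$ points in a space of dimension $n-1$, so they cannot be chosen to imitate a given lasso problem.

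In this paper, we show that this expectation fails.

1. With four observations, the path can have $2^{\Omega(\sqrt p)}$ segments. This holds for (2) with any $\gamma$, and more generally for weights that grow like a power of $1/(1-\rho)$.

2. With five observations and $\gamma$ sufficiently large in terms of $p$, the path can have $2^{\Omega(p)}$ segments.

3. With three observations and nonnegative correlations, it has $O(p^2)$ segments.

To our knowledge, these are the first superpolynomial lower bounds at bounded sample size for a quadratic penalty whose weights are a given function of the correlations.

Section 2 states the results. Section 3 describes the construction, and Section 4 discusses its limitations. The proofs are in the Appendix.

## 2 Length of the solution path

### 2.1 Definition

We call $w:[0,1)\to[0,\infty)$ *admissible* if it is nondecreasing, vanishes at $0$, and is positive elsewhere. It has a *pole of order* $\alpha>0$ if $(1-\rho)^\alpha w(\rho)\to C_w\in(0,\infty)$ as $\rho\to1$. The weight (2) is admissible, with $\alpha=C_w=1$. We always take $\lambda_1,\lambda_2>0$.

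Write the sum in (1) as $\beta^T\mathbf W\beta$. Then $\hat\beta$ minimizes

$$\tfrac12\beta^T\mathbf M\beta-\mathbf c^T\beta+\lambda\|\beta\|_1,\tag{3}$$

with $\mathbf M=\mathbf X^T\mathbf X+(\lambda_2/p)\mathbf W$, $\mathbf c=\mathbf X^T\mathbf y$ and $\lambda=\lambda_1/2$. For admissible weights, $\beta^T\mathbf W\beta=0$ forces $\rho_{ij}\beta_i\beta_j\ge0$ for all $i,j$, and hence $\|\mathbf X\beta\|\ge\|\beta\|$. Thus $\mathbf M$ is positive definite and $\hat\beta$ is unique.

The KKT condition for (3) is $\mathbf c-\mathbf M\beta=\lambda\omega$, where $|\omega_j|\le1$ and $\omega_j=\operatorname{sgn}(\beta_j)$ whenever $\beta_j\ne0$. We call coordinate $j$ *strictly inactive* if $|\omega_j|<1$.

Let $S$ be the number of linear segments of $\lambda_1\mapsto\hat\beta(\lambda_1,\lambda_2)$. If two values of $\lambda_1$ give the same sign vector, linear interpolation satisfies the KKT condition between them. Hence $S$ is at most the number of sign vectors on the path, and $S\le3^p$ (Mairal and Yu, 2012, Lemma 2).

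We say that the path *alternates $H$ times* if, at $H+1$ increasing values of $\lambda_1$, the pair $(\operatorname{sgn}\hat\beta_1,\operatorname{sgn}\hat\beta_2)$ equals $(1,0)$ and $(0,-1)$ in turn. Then $\hat\beta_1$ rises and falls in turn over $H$ consecutive intervals, so $S\ge H$.

### 2.2 Lower bounds

**Theorem 1.** *Let $w$ be admissible with a pole of order $\alpha>0$, and let $\lambda_0>0$. Suppose that integers $D,m\ge1$ satisfy*

$$n\ge D+3,\qquad p\ge2(Dm+2)(m+3).$$

*Then there is a data set with positive correlations whose path alternates $2^{Dm}$ times for every $\lambda_2\ge\lambda_0$. For the weight (2) and any given $\gamma_0$, one data set serves for all $0<\gamma\le\gamma_0$.*

*In particular, for all $n\ge4$ and $p$ there is a data set with*

$$S\ge2^{\sqrt{(n-3)p/2}-4(n-3)},\tag{4}$$

*and for $4\le n\le p$ with $p\ge128$ there is one with*

$$S\ge2^{\sqrt{np}/46}.\tag{5}$$

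**Remark 1:** Given any finite grid of positive values of $(\lambda_2,\gamma)$ for tuning, a single data set has a long path at every grid point.

**Remark 2:** In the example, $\mathbf x_1$ and $\mathbf x_2$ are more correlated with each other than with any other predictor, yet they replace one another $2^{Dm}$ times. This is compatible with the grouping theorems of Daye and Jeng, which bound $|\hat\beta_1-\hat\beta_2|$, because both coefficients are very small.

When $n$ is proportional to $p$, the exponent in (5) has the best possible order. The next theorem reaches that order with bounded $n$ by letting $\gamma$ grow.

**Theorem 2.** *Let $n\ge5$, $m\ge1$, $p\ge16m+12$ and $\lambda_0>0$. There is $\gamma_1=\gamma_1(p,\lambda_0)$ such that, for the weight (2) with any $\gamma\ge\gamma_1$, some data set with positive correlations has a path that alternates $2^m$ times for every $\lambda_2\ge\lambda_0$.*

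**Remark 1:** For each $n\ge5$, the largest value of $S$ over all data sets and all $\gamma$ is therefore $2^{\Theta(p)}$.

### 2.3 Upper bounds

When $n=3$, centered predictors lie on a circle. If their correlations are nonnegative, they lie on an arc of length at most $\pi/2$, and we number them in order along this arc.

**Theorem 3.** *Let $w$ be admissible, $n=3$, and all $\rho_{ij}\ge0$. Then every nonzero $\hat\beta$ has one of the following forms.*

*(a) Its support is an interval of indices, on which it has a single sign.*

*(b) It has one sign on an initial interval, the opposite sign on a final interval, and is zero between them.*

*Consequently $S\le2p^2+1$.*

For comparison, we record an elementary bound, obtained by the usual count of cells in a hyperplane arrangement. It concerns the generalized ridge-lasso estimator of Daye and Jeng, in which the last term of (1) is replaced by $\lambda_2\beta^T\mathbf Q\beta$ with $\mathbf Q$ positive semi-definite.

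**Proposition 1.** *If $\mathbf Q=\Delta+\mathbf B$, where $\Delta$ is a positive diagonal matrix and $\mathbf B$ has rank $r$, then at most $(2p+1)^{n-1+r}$ sign vectors occur as $\mathbf y$, $\lambda_1$ and $\lambda_2$ vary.*

**Remark 1:** The elastic net has $r=0$. The proposition also covers $w(\rho)=\rho^\gamma$ for odd integers $\gamma$. Indeed, $\mathbf W$ is then a positive diagonal matrix minus $(\rho_{ij}^\gamma)$, which has rank at most $(n-1)^\gamma$. For such $\gamma$, deleting the denominator of (2) restores a polynomial bound at each fixed $n$.

## 3 Construction

We first build long paths for a quadratic problem with interval constraints. Each stage replaces the path parameter $s$ by approximately $|s|$, so that the previous path is traversed twice. Retracing an earlier path is the idea behind the examples of Klee and Minty (1972) and Mairal and Yu (2012). Repeated folding is also used to count the linear pieces of neural networks (Montúfar et al., 2014; Telgarsky, 2016).

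The difficulty here is that every new variable interacts with every old one. Mairal and Yu add an observation at each stage. We instead cancel the unwanted interactions within a fixed dimension.

### 3.1 Networks

Let $\kappa$ be a continuous decreasing bijection of $(0,\infty)$, and put $K(u,v)=\kappa(\|u-v\|)$. The *Laplacian* $\mathbf L$ of distinct points $u_1,\dots,u_N\in\mathbb R^D$ is defined by

$$z^T\mathbf Lz=\sum_{i<j}K(u_i,u_j)(z_i-z_j)^2.$$

A *network* consists of such points and compact intervals $I_j=[l_j,h_j]$. We require $l_1<h_1$, and $I_j=\{0\}$ for at least one $j$. Points with $I_j=\{0\}$ are called *grounds*.

The *state* under a *load* $f\in\mathbb R^N$ is the minimizer $z$ of $\frac12z^T\mathbf Lz-f^Tz$ over $\prod_jI_j$. It is unique, because the kernel of $\mathbf L$ consists of constant vectors and there is a ground. It is characterized by its *residual* $f-\mathbf Lz$: a positive $j$th residual requires $z_j=h_j$, and a negative one requires $z_j=l_j$. Loads at grounds do not affect the state.

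We call the first residual the *pressure* $\pi(f)$. By compactness and uniqueness, it is jointly continuous in the load and the points.

A vector $g$ *switches the network $H$ times* if there are $f$ and $s_0<\dots<s_H$ such that the numbers $\pi(f+s_ig)$ are nonzero and alternate in sign. A function $P$ on $\mathbb R^D$ does so if the vector $(P(u_j))_j$ does. Changing $f$ lets us shift all the $s_i$ by a common amount.

Finally, the network is *driven with $H$ switches* if such a $g$ can be chosen in $\{-1,0,1\}^N$, with $l_j<z_j<h_j$ at each of the $H+1$ loads whenever $g_j\ne0$. Loads of this form can be supplied by the lasso penalty.

### 3.2 Folding

The following lemma adds points that respond to positive and negative values of $s$ in two prescribed ways.

**Lemma 1.** *Take a network with $N$ points, a unit vector $e$, and points $v_1,\dots,v_r$ at mutual distances at least $\varrho>0$. Suppose that the segments $v_k+[0,\varrho/2]e$ are at distance at least $d\ge\varrho/2$ from the network. Let $\tau^+,\tau^-\in\mathbb R^r$ be such that exactly one of $\tau_k^+,\tau_k^-$ is nonzero for each $k$, and put $\tau=\tau^++\tau^-$. Let $\bar s>0$, and let $\psi\in\mathbb R^r$ satisfy*

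$$\psi_k\operatorname{sgn}(\tau_k)\ge2(N+2r)\kappa(\varrho/2)\|\tau\|_1\quad\text{for all }k.\tag{6}$$

*Add each $v_k$ to the network, with the interval whose endpoints are $0$ and $\bar s(\tau_k^+-\tau_k^-)$. One can also add grounds $v_k+\eta_ke$, with $0<\eta_k<\varrho/2$, so that the following holds.*

*Apply any load $f$ to the old points and the load $s\psi$ to the $v_k$, where $|s|\le\bar s$. Then the state at the $v_k$ is $s\tau^\pm+O(1)$, where $\pm$ is the sign of $s$. The pressure equals that of the old network under a load*

$$\tilde f_j=f_j+s\sum_k\tau_k^\pm K(u_j,v_k)+O(\kappa(d)).\tag{7}$$

*The implied constants depend only on $N$, $r$ and the old intervals.*

We apply this to two kernels. The first is the local form of a weight with a pole. The second is the local form of (2) when $\gamma$ is large.

**Lemma 2.** *For $\kappa(x)=x^{-2\alpha}$ and $D,m\ge1$, there is a network of $(Dm+2)(m+3)$ points in $\mathbb R^D$ that is driven with $2^{Dm}$ switches.*

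**Lemma 3.** *For $\kappa(x)=\exp(-x^2)/x^2$ and $m\ge1$, there is a network of $8m+6$ points in $\mathbb R^2$ that is driven with $2^m$ switches.*

In Lemma 2, distant points act on the old network through the Taylor expansion of $K$, as in the multipole expansions of potential theory. A polynomial load of degree $q$ can be folded with $2(q+1)$ new points, and the degree then rises by one. Thus $m$ folds cost about $m^2$ points, which explains the square root in (4). Each further dimension lets us restart from degree one.

### 3.3 From networks to the lasso penalty

We replace each point by two nearby points. Their coefficients are held at an almost fixed difference, so the sum of their absolute values is constant on an interval and grows outside it. For large $\lambda$, this is an exact penalty for the interval constraint.

**Lemma 4.** *Suppose that a network of $N$ points in $\mathbb R^D$ is driven with $H$ switches. Then there are $2N$ distinct points in $\mathbb R^D$ with Laplacian $\mathbf L'$, a vector $\mathbf c$, and $H+1$ increasing positive values of $\lambda$ at which (3), with $\mathbf M=\mathbf L'$, has a unique minimizer $b$. At these values the following hold in turn:*

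*(a) $b_1>0$ and coordinate 2 is strictly inactive;*

*(b) $b_2<0$ and coordinate 1 is strictly inactive.*

To obtain a data set, we shrink these points into a small cap of the unit sphere and use one more coordinate to produce $\mathbf c$. The sphere, this coordinate and centering each take one dimension, which gives $n=D+3$.

## 4 Discussion

The reduction of weighted fusion to the lasso does not give it the worst-case efficiency of the elastic net. At bounded sample size, the elastic net path is polynomial in $p$, while the weighted fusion path need not be. Changing $\gamma$ or the order of the pole does not help. For positively correlated predictors, the difference first appears at exactly four observations.

Our results concern exact computation of the path. They give no lower bound for solving (1) at a single $\lambda_1$, for approximating the path, or for typical data. The construction uses widely separated scales, and we do not bound the number of digits needed to write down the examples.

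Two questions remain open. We do not know whether the exponent $\sqrt{np}$ is optimal when $\gamma$ is fixed and $n=o(p)$. We also do not know whether $n=3$ gives polynomial paths when correlations of both signs are allowed.

## 5 Appendix

### 5.1 Proof of Lemma 1

Put $A_*=(N+2r)\kappa(\varrho/2)$. Let $\mathbf A$ be the $r\times r$ matrix with off-diagonal entries $-K(v_k,v_{k'})$, and with diagonal determined by

$$(\mathbf A\tau^+)_k=\psi_k\ \text{ if }\tau_k^+\ne0,\qquad(\mathbf A\tau^-)_k=\psi_k\ \text{ if }\tau_k^-\ne0.$$

The off-diagonal entries contribute at most $A_*\|\tau\|_1$ in absolute value to any $(\mathbf A\tau^\pm)_k$. Hence (6) gives $A_{kk}\ge A_*$. It also shows that $(\psi-\mathbf A\tau^\pm)_k$ has the sign of $\tau_k$ whenever $\tau_k^\pm=0$.

We first choose the grounds so that $\mathbf A$ is the block of the enlarged Laplacian belonging to the $v_k$. The diagonal entry of that Laplacian at $v_k$ is $\kappa(\eta_k)+B_k(\eta)$. Here $B_k$ is continuous on $[0,\varrho/2]^r$ and is a sum of $N+2r-2$ terms, each at most $\kappa(\varrho/2)$. The map

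$$\eta\mapsto\big(\kappa^{-1}(A_{kk}-B_k(\eta))\big)_{k\le r}$$

therefore sends this cube continuously into its interior. Brouwer's theorem gives a fixed point, which is the required choice. Diagonal dominance then gives $\lambda_{\min}(\mathbf A)\ge\min_k\kappa(\eta_k)\ge\kappa(d)$.

Next, consider minimizing

$$\tfrac12\zeta^T\mathbf A\zeta-s\psi^T\zeta\tag{8}$$

over the new intervals. For $0\le s\le\bar s$, the vector $s\tau^+$ is feasible. Its residual vanishes where $\tau_k^+\ne0$. Elsewhere, the residual is zero or has the sign of $\tau_k$, while the interval extends from $0$ in the direction of $-\tau_k$. So $s\tau^+$ minimizes (8). In the same way, $s\tau^-$ is the minimizer for $-\bar s\le s\le0$.

Let $\xi$ and $\zeta$ be the actual state at the old points and at the $v_k$. The old intervals bound $\xi$. Given $\xi$, the vector $\zeta$ minimizes (8) with the $k$th load changed by $\sum_jK(u_j,v_k)\xi_j=O(\kappa(d))$. The minimizer is Lipschitz in the load with constant $1/\lambda_{\min}(\mathbf A)$, so $\zeta=s\tau^\pm+O(1)$.

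Finally, with $\mathbf L$ the old Laplacian, the residual at an old point is $\tilde f_j-(\mathbf L\xi)_j$, where

$$\tilde f_j=f_j+\sum_kK(u_j,v_k)(\zeta_k-\xi_j)-\sum_kK(u_j,v_k+\eta_ke)\xi_j.$$

Thus $\xi$ is the state of the old network under $\tilde f$, with the same pressure, and (7) follows. □

### 5.2 Proof of Lemma 2

Fix a unit vector $e$. Let $Z_\nu(u)$ be the homogeneous term of degree $\nu$ in the Taylor expansion of $\|e-u\|^{-2\alpha}$ at $u=0$. Then $Z_1(u)=2\alpha e^Tu$. Also $Z_\nu(e)>0$, since it is a coefficient of $(1-x)^{-2\alpha}$. Put $\mathcal Z_q=\operatorname{span}(Z_0,\dots,Z_q)$. For fixed $u$ and $k\ge1$, as $R\to\infty$,

$$R^{q+2\alpha}K(u,Rke)=\sum_{\nu=0}^qR^{q-\nu}k^{-2\alpha-\nu}Z_\nu(u)+O(1/R).\tag{9}$$

Suppose that $P=\sum_{\nu\le q}\mu_\nu Z_\nu$ switches a network $H$ times, using $f$ and $s_0<\dots<s_H$. By continuity, we may assume $\mu_q\ne0$. Put $r=q+1$ and $v_k=Rke$ for $1\le k\le r$. Define $t=t(R)$ by the Vandermonde system

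$$\sum_{k=1}^rt_kk^{-2\alpha-\nu}=2\mu_\nu R^{\nu-q},\qquad0\le\nu\le q.$$

As $R\to\infty$, $t$ converges to the solution with right side $(0,\dots,0,2\mu_q)$. No entry of this limit vanishes. Otherwise, the first $q$ equations would force the other $q$ entries to vanish too. By (9), at every old point,

$$R^{q+2\alpha}\sum_kt_kK(u_j,v_k)=2P(u_j)+O(1/R).\tag{10}$$

We use three operations on the network.

*Step 1: doubling the number of switches.* Shift the parameters so that $s_0=0$. Put $\tau_k^\pm=R^{q+2\alpha}\max(\pm t_k,0)$, and define $P'\in\mathcal Z_{q+1}$ by

$$P'(u)=R^q\Big\{\Lambda Z_{q+1}(u/R)-\frac12\sum_{\nu=0}^q\sum_{k=1}^r|t_k|k^{-2\alpha-\nu}Z_\nu(u/R)\Big\}.$$

We apply Lemma 1 with $\varrho=R$, $d=R/2$, $\bar s=s_H$ and $\psi_k=P'(v_k)$. Every $\tau_k$ is positive, the right side of (6) is $O(R^q)$, and

$$\psi_k=R^q\{\Lambda k^{q+1}Z_{q+1}(e)+O(1)\}.$$

So (6) holds for all large $R$, once $\Lambda$ is a sufficiently large constant independent of $R$.

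At the old points, (9) gives

$$P'(u_j)=-\tfrac12R^{q+2\alpha}\sum_k|t_k|K(u_j,v_k)+O(1/R).$$

Since $\max(\pm t_k,0)-|t_k|/2=\pm t_k/2$, it follows from (10) that

$$P'(u_j)+\sum_k\tau_k^\pm K(u_j,v_k)=\pm P(u_j)+O(1/R).$$

Extend $f$ by zero to the new points. By (7), the pressure of the enlarged network under $f+sP'$ converges to $\pi(f+|s|P)$, where $\pi$ is the old pressure. For large $R$, it therefore alternates in sign at

$$-s_H<\dots<-s_1<0<s_1<\dots<s_H.$$

Thus $2(q+1)$ new points give a network that an element of $\mathcal Z_{q+1}$ switches $2H$ times.

*Step 2: adding a dimension.* Suppose that $g$ switches a network $H$ times. Replace $u_j$ by $(u_j,\eta g_j)$, and let $e$ be the new coordinate direction. For small $\eta>0$, continuity shows that $g$ still switches the network $H$ times. It is now the vector of values of $e^Tu/\eta\in\mathcal Z_1$.

*Step 3: making the network driven.* In the setting of (10), shift the parameters so that $s_0>0$, and take $\bar s>s_H$. Apply Lemma 1 with $\varrho=R$, $d=R/2$ and

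$$\tau^+=\tfrac12R^{q+2\alpha}t,\qquad\tau^-=0,\qquad\psi=\Lambda\operatorname{sgn}(t),$$

where $\Lambda=\Lambda(R)$ is large enough for (6). Keep the load $f$ at the old points. By (7) and (10), the pressure at $s_i$ converges to $\pi(f+s_iP)$. The state $s_i\tau_k+O(1)$ at $v_k$ is interior to its interval for large $R$, because $0<s_i<\bar s$ and $|\tau_k|\to\infty$. So the network is driven with $H$ switches by $\operatorname{sgn}(t)$, extended by zero. This step also adds $2(q+1)$ points.

To finish, start on the line with $u_1=1$, $I_1=[0,1]$ and a ground at $0$. The pressure is negative for $f_1<0$ and positive for $f_1>\kappa(1)$, so $Z_1$ switches this network once. Perform $D$ rounds of $m$ doublings, with Step 2 between rounds. Each round adds $\sum_{q=1}^m2(q+1)=m(m+3)$ points. Then apply Step 3 with $q=m+1$. There are $2^{Dm}$ switches, and the number of points is

$$2+Dm(m+3)+2(m+2)=(Dm+2)(m+3).\qquad\square$$

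### 5.3 Proof of Lemma 3

We maintain a network switched $H$ times by a vector $g$ whose support lies on a supporting line of the set of points. The two-point network above, with $g=(1,0)$, starts the induction at $H=1$.

Write $u_j=(a_j,a_j')$. After a rigid motion, we may assume that all $a_j\le0$, that $a_j=0$ whenever $g_j\ne0$, and that all $a_j'\le-1$. For large $R$, move each point with $a_j=0$ to

$$(x_j/R^2,\ a_j'),\qquad x_j=\tfrac12g_j\exp(a_j'^2).$$

For $1\le k\le4$, put $v_k=(R+k,0)$ and $T_k=R^2(R+k)^2\exp\{(R+k)^2\}$. At a point $u=(a,a')$,

$$T_kK(u,v_k)=\frac{R^2\exp\{2(R+k)a-a^2-a'^2\}}{\{1-a/(R+k)\}^2+\{a'/(R+k)\}^2}.$$

If $a<0$ is fixed, this tends to zero. At $(x_j/R^2,a_j')$ it equals

$$B_j\{R^2+2kx_j+O(1/R)\},\qquad B_j=\frac{\exp(2x_j/R-a_j'^2)}{1+a_j'^2/R^2}.$$

Since $B_j$ does not depend on $k$ and tends to $\exp(-a_j'^2)$, every old point, in its new position, satisfies

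$$T_{k+1}K(u_j,v_{k+1})-T_kK(u_j,v_k)\to g_j.\tag{11}$$

Shift the parameters so that $s_0=0$. Apply Lemma 1 with $\varrho=1$, $d=R$, $e=(0,-1)$, $\bar s=s_H$ and

$$\tau^+=(-T_1,T_2,0,0),\qquad\tau^-=(0,0,T_3,-T_4),\qquad\psi=\Lambda(-1,1,1,-1),$$

where $\Lambda=\Lambda(R)$ is large enough for (6). Keep the load $f$ at the old points. By (7), (11) and continuity in the points, the pressure converges to $\pi(f+|s|g)$.

For large $R$, the vector $\psi$, extended by zero, therefore switches the enlarged network $2H$ times. Its support lies on the horizontal axis, and all other points lie below that axis. This completes the induction step, at a cost of eight points.

After $m$ such steps, repeat the construction using only $v_1$ and $v_2$. Take $\tau^+=(-T_1,T_2)$, $\tau^-=0$, $\psi=\Lambda(-1,1)$ and $0<s_0<s_H<\bar s$. As in Step 3 of Section 5.2, the resulting network is driven with $2^m$ switches. It has $2+8m+4$ points. □

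### 5.4 Proof of Lemma 4

Let $f$, $g$ and $s_i$ be as in the definition of a driven network. That definition forces $g_j=0$ at point 1 and at every ground. Choose $T$ so large that each $\lambda^{(i)}=2(T+s_i)$ exceeds twice the absolute value of every residual under $f+s_ig$. Put

$$(o_j',o_j'')=\begin{cases}(l_j,h_j),&g_j=0,\\(l_j,l_j),&g_j=-1,\\(h_j,h_j),&g_j=1.\end{cases}$$

Fix a unit vector $e$. Replace each $u_j$ by $u_j$ and $u_j+\eta e$, with variables $b_j'$ and $b_j''$. Let $\mathbf L'$ be the Laplacian of these points, and list $b_1',b_1''$ first. Write $z'=b'+o'$ and $z''=b''+o''$, and consider

$$F_\eta=\tfrac12(b+o)^T\mathbf L'(b+o)-2(f-Tg)^T(z'+z'')+\lambda\|b\|_1.$$

Up to a constant, this has the form (3), with $\mathbf c$ independent of $\lambda$.

Fix $\lambda=\lambda^{(i)}$. Let $z^*$ and $r^*$ be the state and residual under $f+s_ig$. We can write

$$F_\eta=\Phi_\eta(z',z'')+\tfrac12\kappa(\eta)\|z'-z''\|^2,$$

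where $\Phi_\eta$ converges locally uniformly to a continuous function $\Phi_0$ as $\eta\to0$. On the diagonal,

$$\Phi_0(z,z)=2z^T\mathbf Lz-4(f-Tg)^Tz+\lambda\sum_j\big(|z_j-o_j'|+|z_j-o_j''|\big).$$

If $g_j=0$, the $j$th summand is a constant plus $2\operatorname{dist}(z_j,I_j)$. Otherwise, it is at least a constant minus $2g_jz_j$, with equality on $I_j$. Moreover, $r_j^*=0$ if $g_j\ne0$, and $r_j^*(z_j-z_j^*)\le|r_j^*|\operatorname{dist}(z_j,I_j)$ for all $j$. Using $f-Tg+\lambda g/2=f+s_ig$, we obtain

$$\Phi_0(z,z)-\Phi_0(z^*,z^*)\ge2(z-z^*)^T\mathbf L(z-z^*)+\sum_{j:\,g_j=0}(2\lambda-4|r_j^*|)\operatorname{dist}(z_j,I_j).$$

The right side is positive unless $z-z^*$ is constant and vanishes at a ground, that is, unless $z=z^*$.

Take any sphere centered at $(z^*,z^*)$. Near its intersection with the diagonal, $\Phi_0$ exceeds its value at the center by a fixed positive amount. On the rest of the sphere, $\kappa(\eta)\|z'-z''\|^2$ tends uniformly to infinity. By convexity, for small $\eta$ the function $F_\eta$ has minimizers and all of them lie inside the sphere. Hence all minimizers converge to $(z^*,z^*)$.

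Add the KKT equations for $b_1'$ and $b_1''$. The terms containing $\kappa(\eta)$ cancel, and we get

$$\lambda(\omega_1'+\omega_1'')\to4r_1^*.$$

If $r_1^*>0$, then $z_1^*=h_1$ and $b_1'\to h_1-l_1>0$. So $\omega_1'=1$ for small $\eta$, and $\omega_1''\to-1+4r_1^*/\lambda\in(-1,1)$. This is case (a).

If $r_1^*<0$, then $b_1''\to l_1-h_1<0$ and $\omega_1'\to1+4r_1^*/\lambda\in(-1,1)$. This is case (b). The sign of $r_1^*$ alternates with $i$, and one small $\eta$ serves for all $i$.

Two minimizers must differ by a vector in the kernel of $\mathbf L'$, which is constant. In either case, all minimizers vanish in a common coordinate. The minimizer is therefore unique. □

### 5.5 Proofs of Theorems 1 and 2

For Theorem 1, Lemmas 2 and 4 give points $u_1,\dots,u_{2N}\in\mathbb R^D$, their Laplacian $\mathbf L'$ and a vector $\mathbf c$, with $2N\le p$. For $2N<j\le p$, put $c_j=0$ and $u_j=j\varepsilon^{-1/2}e$, where $e$ is a unit vector. For small $\varepsilon>0$, define vectors in $\mathbb R^{D+2}$ by

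$$\mathbf x_j=\Big(\sqrt{1-\varepsilon^2\|u_j\|^2-\varepsilon^4c_j^2},\ \varepsilon u_j,\ \varepsilon^2c_j\Big),\qquad\mathbf y=(0,\dots,0,\varepsilon^{-2}).\tag{12}$$

Since $D+2\le n-1$, we may embed $\mathbb R^{D+2}$ isometrically in the centered vectors of $\mathbb R^n$. This gives a data set with $\mathbf X^T\mathbf y=\mathbf c$. As $\varepsilon\to0$,

$$1-\rho_{ij}=\tfrac12\|\mathbf x_i-\mathbf x_j\|^2=\tfrac12\varepsilon^2\|u_i-u_j\|^2(1+o(1))\to0.\tag{13}$$

Put $\theta=(\lambda_2/p)C_w(2/\varepsilon^2)^\alpha$. By (13), all $s_{ij}=1$ for small $\varepsilon$, and $(\lambda_2/p)w_{ij}=\theta K(u_i,u_j)(1+o(1))$. The entries of $\mathbf X^T\mathbf X$ are bounded, and $K(u_i,u_j)\to0$ for pairs involving an index above $2N$. Therefore

$$\mathbf M/\theta\to\begin{pmatrix}\mathbf L'&0\\0&0\end{pmatrix}.\tag{14}$$

The convergence is uniform in $\lambda_2\ge\lambda_0$. For the weight (2), it is also uniform in $0<\gamma\le\gamma_0$.

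The vector $\theta\hat\beta$ minimizes (3) with $\mathbf M/\theta$ in place of $\mathbf M$. At each value of $\lambda$ from Lemma 4, the limiting problem has the unique minimizer $(b,0)$. The objectives are convex and converge locally uniformly, so $\theta\hat\beta\to(b,0)$. The vectors $\omega$ in the KKT condition converge as well. Hence nonzero signs and strict inactivity persist for small $\varepsilon$, and the path alternates $2^{Dm}$ times.

For the two numerical bounds, take $m=\lfloor\sqrt{p/(2D)}\rfloor-3$. When $m\ge1$, we have

$$2(Dm+2)(m+3)\le2D(m+3)^2\le p,\qquad Dm\ge\sqrt{Dp/2}-4D.$$

The choice $D=n-3$ gives (4), which is trivial if $m<1$. For (5), take $D=\min(n-3,\lfloor p/128\rfloor)$. Then $\sqrt{p/(2D)}\ge8$ and $D\ge n/256$, so $Dm\ge\sqrt{Dp/8}\ge\sqrt{np}/46$.

For Theorem 2, use Lemmas 3 and 4 with $D=2$, and take $\varepsilon=\sqrt{2/\gamma}$ in (12). For distinct $i,j\le2N$, (13) gives

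$$\frac{\varepsilon^2}{2}\cdot\frac{\rho_{ij}^\gamma}{1-\rho_{ij}}\to\frac{\exp(-\|u_i-u_j\|^2)}{\|u_i-u_j\|^2}\qquad\text{as }\gamma\to\infty.$$

For all other pairs, the left side tends to zero. Thus (14) holds with $\theta=2\lambda_2/(p\varepsilon^2)$, and the same argument applies. □

### 5.6 Proof of Theorem 3

Put $t=\lambda_2/p$. Let $\mathcal K$ be the closed set of vectors whose nonzero entries change sign at most once, and let $\beta$ minimize (3) over $\mathcal K$. We show that $\beta$ has the stated form and satisfies the unrestricted KKT condition. Define

$$a_j=\mathbf x_j^T(\mathbf y-\mathbf X\beta),\qquad G_j=a_j+t\sum_{k\ne j}w_{jk}(\beta_k-\beta_j).$$

Then $G_j=\lambda\operatorname{sgn}(\beta_j)$ if $\beta_j\ne0$. At a zero coordinate $v$, we have $G_v\le\lambda$ if raising $\beta_v$ keeps $\beta$ in $\mathcal K$, and $G_v\ge-\lambda$ if lowering it does. In particular, $\beta=0$ implies $\hat\beta=0$.

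Suppose that $\beta_v=0$, and that $B$ is a nonempty set of positive coordinates such that, for all $i\in B$,

$$w_{iv}>0,\qquad a_i\le a_v,\qquad(w_{ik}-w_{vk})\beta_k\le0\ \text{ for }k\notin B\cup\{v\}.\tag{15}$$

Sum the equations $G_i=\lambda$ over $B$. The interactions within $B$ cancel, leaving

$$\lambda|B|=\sum_{i\in B}\Big\{a_i+t\sum_{k\notin B}w_{ik}(\beta_k-\beta_i)\Big\}\le|B|\Big\{a_v+t\sum_{k\notin B\cup\{v\}}w_{vk}\beta_k\Big\}<|B|G_v.$$

So (15) is impossible whenever raising $\beta_v$ keeps $\beta$ in $\mathcal K$.

If $\beta$ has positive coordinates, summing $G_i=\lambda$ over all of them shows that one has $a_i>0$. Likewise, if it has negative coordinates, one of them has $a_i<0$. The $a_j$ are values of a multiple of a cosine on an arc of length at most $\pi/2$. If one is positive, the arc contains no minimum of this function, and the sequence is unimodal. If both signs occur, the sequence is monotone.

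*Case 1: the nonzero entries have one sign.* By symmetry, take them positive. Suppose that a zero coordinate $v$ has positive coordinates on both sides. By unimodality, $a_i\le a_v$ on at least one side. Let $B$ be the positive coordinates on that side. Every other nonzero coordinate $k$ is closer to $v$ than to any $i\in B$, so $w_{ik}\le w_{vk}$. Also, the angle between $\mathbf x_i$ and $\mathbf x_v$ is less than $\pi/2$, so $w_{iv}>0$. Thus (15) holds, which is a contradiction. Hence $\beta$ has form (a).

*Case 2: both signs occur.* By symmetry, let the negative coordinates come first. Then $(a_j)$ is increasing. Suppose that a zero coordinate $v$ has positive coordinates to its left, and let $B$ be the set of these. For $i\in B$, we have $w_{ik}\ge w_{vk}$ at negative coordinates $k$, and $w_{ik}\le w_{vk}$ at positive coordinates $k>v$. Since a negative coordinate precedes $i$, we also have $w_{iv}>0$. Again (15) gives a contradiction. By symmetry, no zero coordinate has a negative coordinate to its right. Hence $\beta$ has form (b).

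In either form, any single zero coordinate can be raised or lowered without leaving $\mathcal K$. So $|G_v|\le\lambda$ at all zero coordinates, and $\beta=\hat\beta$. Including zero, the number of possible sign vectors is $1+p(p+1)+p(p-1)=2p^2+1$. □

### 5.7 Proof of Proposition 1

The KKT condition can be written as

$$\frac{\lambda_2}{\lambda}\Delta\hat\beta+\omega=v,\qquad v=\frac{\mathbf X^T(\mathbf y-\mathbf X\hat\beta)-\lambda_2\mathbf B\hat\beta}{\lambda}.$$

Thus $\hat\beta_j>0$ exactly when $v_j>1$, and $\hat\beta_j<0$ exactly when $v_j<-1$. The vector $v$ lies in a fixed subspace of dimension at most $d=n-1+r$. In that dimension, $2p$ half-spaces determine at most $\sum_{i\le d}\binom{2p}{i}\le(2p+1)^d$ membership patterns. □
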